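\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\bbE}{\mathbb E}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bg}{\mathbf g}
\newcommand{\bS}{\mathbf S}
\newcommand{\Vest}{V_{\rm est}}
\DeclareMathOperator{\sgn}{sgn}

\title{Gradient conjugate priors and two means\\ of a gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper concerns the dynamical system that describes the gradient conjugate
prior (GCP) update of a normal-gamma prior on Gaussian data. Gurevich and Stuke
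proved that all its trajectories enter an unbounded invariant strip, and they
found the limits of the prior's parameters. We give a short, self-contained proof
of their full theorem. We observe that the two boundaries of the strip are
quasi-arithmetic means of the same gamma random variable. Their position then
follows from one integration by parts and the inequalities of Cauchy--Schwarz and
Jensen, with no asymptotic expansions. The argument also gives an explicit
second-order bound for the error of the estimated variance.
\end{abstract}

\noindent\textbf{\textit{Keywords.}} Conjugate priors, Student's t-distribution,
gradient flow, invariant region, quasi-arithmetic means

\tableofcontents

\section{Introduction}

A neural network can quantify the noise in a regression problem by returning the
parameters $m,\alpha,\beta,\nu$ of a normal-gamma prior for the mean and the
precision of the target. Gurevich and Stuke~\cite{GS} proposed to train such
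networks by the {\em gradient conjugate prior (GCP) update}, and derived a system
of differential equations that approximates the training. Their main
result~\cite[Theorem~3.2]{GS} describes this system for Gaussian data once the
mean has been learned. Put $\sigma=\beta(\nu+1)/\nu$. In the plane
$(\alpha,\sigma)$, the curve $\dot\alpha=0$ lies strictly below the curve
$\dot\sigma=0$, and the strip between them absorbs every trajectory. Inside the
strip, $\alpha\to\infty$, $\nu\to0$, and $\beta$ has an explicit finite limit.

The same authors later studied data with outliers, for which a finite equilibrium
appears~\cite{GS2}. The same predictive distribution underlies deep evidential
regression~\cite{Amini}, and the consequences of its overparametrization are
discussed in~\cite{Meinert,Wang}. For finite samples, Hasannasab et
al.~\cite{HHLS} showed that either Student's likelihood has a maximizer or the
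number of degrees of freedom diverges along maximizing sequences; they treat the
corresponding likelihood equation by trigamma estimates. We know of no earlier
proof of the Gurevich--Stuke theorem other than the original one.

The difficulty of the theorem is to locate two implicitly defined curves that
approach each other at infinity. In~\cite{GS}, this takes up Appendices~A and~D
and rests on expansions of special functions. Our observation is that {\em the
heights of the two curves over a point $\alpha$ are two means of one gamma random
variable with shape $\alpha$}. Hence {\em Jensen's inequality compares them for
all $\alpha$ at once}. It also compares them with the harmonic mean $\alpha-1$,
which controls the width of the strip. Table~\ref{table} shows what this replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.21\textwidth}p{0.40\textwidth}p{0.29\textwidth}}
\toprule
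{\bf Step} & {\bf Proof in~\cite{GS}} & {\bf Present proof}\\
\midrule
Bounds on the upper curve &
Expansions of ${\rm erfc}$ at $0$ and $\infty$, a differential equation for the
curve, an argument by contradiction &
Integration by parts, Cauchy--Schwarz\\
\midrule
Order of the two curves &
Differentiation along the upper curve, expansion and recurrence for the trigamma
function &
Jensen's inequality\\
\midrule
Width of the strip &
Differentiation along a family of auxiliary curves, asymptotics to third order &
Jensen's inequality\\
\bottomrule
\end{tabular}
\caption{The analytic ingredients of the two proofs.}\label{table}
\end{table}

We keep from~\cite{GS} the first integral and the outline of the phase-plane
argument, to which we add the verification that solutions exist for all time and
do not approach $\alpha=0$. The inequality $A(\alpha)>2\alpha/(2\alpha+3)$ below
and the monotonicity of $A$ are~\cite[Lemma~A.4]{GS}, and our integration by parts
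is a form of the one in~\cite[Lemma~A.3]{GS}. We prove everything that we need
from these lemmas. Our tools are classical. The comparison of quasi-arithmetic
means by convexity is in~\cite[Chapter~III]{HLP}, and Gaussian integration by
parts is known as Stein's identity~\cite{Stein}. Our function $h$ is an elementary
transform of the Mills ratio, for which bounds by integral inequalities go back to
Birnbaum~\cite{Birnbaum}; see also~\cite{Baricz}.

Section~\ref{secMotivation} recalls the origin of the system and explains why a
gamma variable appears. In Sec.~\ref{secDynamics}, we state the theorem and deduce
it from two lemmas. Section~\ref{secConclusion} is a brief conclusion. The two
lemmas are proved in Appendices~\ref{appA} and~\ref{appB}.

\section{Motivation}\label{secMotivation}

\subsection{The GCP update and Student's likelihood}

A normal-gamma prior with parameters $m,\alpha,\beta,\nu$ has the predictive
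density
\begin{equation}\label{eqPred}
p_{\rm pred}(y)=\frac{\Gamma(\alpha+1/2)}{\Gamma(\alpha)(2\pi\sigma)^{1/2}}
\left(1+\frac{(y-m)^2}{2\sigma}\right)^{-\alpha-1/2},\qquad
\sigma:=\frac{\beta(\nu+1)}{\nu}.
\end{equation}
This is a Student's t-density with $2\alpha$ degrees of freedom. For $\alpha>1$,
its variance is
$$
\Vest:=\frac{\sigma}{\alpha-1}.
$$
Let the data\footnote{As in~\cite{GS}, random variables are set in bold.} $\by$ be
Gaussian with variance $V>0$, and let $m=\bbE[\by]$. The system studied
in~\cite[Theorem~3.2]{GS} is the gradient ascent flow of
$\bbE[\ln p_{\rm pred}(\by)]$ in the variables $\alpha,\beta,\nu$.

\subsection{Averaging over the variance}

Let $\bg$ have the gamma distribution with shape $\alpha$ and scale $1$. The
density~\eqref{eqPred} is a mixture of Gaussians with random variance
$\sigma/\bg$, and the gradient of a log-likelihood has mean zero under the model
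itself. So the vector field should average to zero when $\sigma/V$ is replaced by
$\bg$. Each component of the field then vanishes where $\sigma/V$ equals a
{\em quasi-arithmetic mean} $f^{-1}(\bbE[f(\bg)])$, with a monotone function $f$
depending on the component. This explanation is not used in the proof; we verify
the resulting identities directly in~\eqref{eqMeans}.

\section{Dynamics of $\alpha,\beta,\nu$}\label{secDynamics}

\subsection{The dynamical system and its nullclines}

Let $\bz$ be standard normal and let $\Psi=\Gamma'/\Gamma$. For $s,\alpha>0$, set
$$
L(s):=\bbE\left[\ln\left(1+\frac{\bz^2}{2s}\right)\right],\quad
h(s):=\bbE\left[\frac{\bz^2}{2s+\bz^2}\right],\quad
D(\alpha):=\Psi\left(\alpha+\frac12\right)-\Psi(\alpha).
$$
With $\sigma$ from~\eqref{eqPred}, equations (3.11)--(3.14) of~\cite{GS} read
\begin{equation}\label{eqODE}
\dot\alpha=D(\alpha)-L(\sigma/V),\qquad
\dot\beta=\frac{R}{\beta},\qquad
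\dot\nu=-\frac{R}{\nu(\nu+1)},
\end{equation}
where $R:=(\alpha+1/2)\,h(\sigma/V)-1/2$. The phase space is
$\Omega:=(0,\infty)^3$.

Differentiation under the expectation shows that $L$ and $h$ are smooth and
\begin{equation}\label{eqDerivatives}
L'(s)=-\frac{h(s)}{s}<0,\qquad
h'(s)=-2\,\bbE\left[\frac{\bz^2}{(2s+\bz^2)^2}\right]<0.
\end{equation}
By monotone and dominated convergence, $L$ maps $(0,\infty)$ onto $(0,\infty)$ and
$h$ maps it onto $(0,1)$. Since $\Psi'(x)=\sum_{n\ge0}(x+n)^{-2}$ is positive and
strictly decreasing, $D>0$ and $D'<0$. Therefore the equations
\begin{equation}\label{eqNullclines}
h(s_0(\alpha))=\frac{1}{2\alpha+1},\qquad L(s_*(\alpha))=D(\alpha)
\end{equation}
define smooth positive functions $s_0,s_*$ with positive derivatives, and $s_0$
maps $(0,\infty)$ onto itself.

\subsection{The functions $A(\alpha)$ and $\sigma_\varkappa(\alpha)$}

The theorem is phrased in terms of the following functions
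from~\cite[Definitions~3.1 and~3.2]{GS}.

\begin{definition}
Given $\alpha>0$, let $A(\alpha)$ be the solution $A<\alpha$ of
\begin{equation}\label{eqDefA}
\bbE\left[\frac{1}{2(\alpha-A)+\bz^2}\right]=\frac{\alpha}{(2\alpha+1)(\alpha-A)}.
\end{equation}
For $\varkappa\ge0$, put
$\sigma_\varkappa(\alpha):=(1-\varkappa/\alpha)(\alpha-A(\alpha))V$.
\end{definition}

After multiplication by $2(\alpha-A)$, equation~\eqref{eqDefA} becomes
$1-h(\alpha-A)=2\alpha/(2\alpha+1)$. So it has exactly one solution, and
\begin{equation}\label{eqAs0}
A(\alpha)=\alpha-s_0(\alpha),\qquad \sigma_0(\alpha)=Vs_0(\alpha).
\end{equation}

\begin{lemma}\label{lA}
The ratio $h'/L'$ is strictly increasing on $(0,\infty)$. Its value at
$s_0(\alpha)$ is $A(\alpha)$, and
$$
A(\alpha)>\frac{2\alpha}{2\alpha+3}\quad\text{for all }\alpha>0.
$$
\end{lemma}
\begin{proof} See Appendix~\ref{appA}. \end{proof}

\subsection{The absorbing strip. Estimation of the variance}

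Items 1--4 of the following theorem are~\cite[Theorem~3.2]{GS}. The explicit
bound~\eqref{eqWidth} is an addition.

\begin{theorem}\label{thStrip}
Every solution of~\eqref{eqODE} starting in $\Omega$ exists in $\Omega$ for all
$t\ge0$, and the following hold.
\begin{enumerate}
\item The function $\sigma_*(\alpha):=Vs_*(\alpha)$ is smooth and increasing on
$(0,\infty)$, and
  \begin{enumerate}
  \item $\dot\alpha=0$ whenever $\sigma=\sigma_*(\alpha)$;
  \item $\sigma_*(\alpha)\to0$ as $\alpha\to0$, and $\sigma_*(\alpha)\to\infty$ as
  $\alpha\to\infty$;
  \item $\sigma_*<\sigma_0$ on $(0,\infty)$;
  \item for each $\varkappa>0$, we have $\sigma_*>\sigma_\varkappa$ on a half-line
  $(\alpha_\varkappa,\infty)$. One can take $\alpha_\varkappa=3/(2\varkappa)$,
  because
  \begin{equation}\label{eqWidth}
  \sigma_*(\alpha)>\left(1-\frac{3}{2\alpha^2}\right)\sigma_0(\alpha)
  \quad\text{for all }\alpha>0;
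  \end{equation}
  \item the set
  $\bS_*:=\{(\alpha,\beta,\nu)\in\Omega:\sigma_*(\alpha)<\sigma<\sigma_0(\alpha)\}$
  is forward invariant.
  \end{enumerate}
\item Each solution has a time $t_0$ such that, for all $t>t_0$, it lies in
$\bS_*$ and satisfies $\dot\alpha>0$, $\dot\beta>0$, $\dot\nu<0$.
\item Each solution satisfies, for some constant $C>0$ and all $t\ge0$,
\begin{equation}\label{eqIntegral}
\beta^2+\nu^2+\frac{2\nu^3}{3}=C.
\end{equation}
This is an integral curve of the equation $d\beta/d\nu=-\nu(\nu+1)/\beta$.
\item Along each solution, as $t\to\infty$,
$$
\alpha\to\infty,\quad A(\alpha)\to1,\quad \nu\to0,\quad
\beta\to\beta_*:=\left(\beta^2(0)+\nu^2(0)+\frac{2\nu^3(0)}{3}\right)^{1/2}.
$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{corVest}
Along each solution, for all sufficiently large $t$,
$$
1<\frac{\Vest}{V}<1+\frac{3}{(\alpha-1)(2\alpha+3)}.
$$
Consequently, $\Vest\to V$ as $t\to\infty$.
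\end{corollary}

\begin{remark}
Bounds of order $\alpha^{-2}$, as in~\eqref{eqWidth} and Corollary~\ref{corVest},
were announced without proof or constants in~\cite[Remark~3.3]{GS}.
\end{remark}

\subsection{Position of the nullclines. Proof of Theorem~\ref{thStrip}}

The next lemma is the comparison of means described in the introduction.

\begin{lemma}\label{lMeans}
For all $\alpha>0$, we have $\alpha-1<s_*(\alpha)<s_0(\alpha)$.
\end{lemma}
\begin{proof} See Appendix~\ref{appB}. \end{proof}

By~\eqref{eqAs0}, the two lemmas combine into the chain
\begin{equation}\label{eqChain}
\alpha-1<s_*(\alpha)<s_0(\alpha)<\frac{\alpha(2\alpha+1)}{2\alpha+3}
=\alpha-1+\frac{3}{2\alpha+3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thStrip}]
\textit{Items 1(a)--(d).} Smoothness, monotonicity, and (a) come
from~\eqref{eqNullclines}. Items (b) and (c) follow from~\eqref{eqChain} and
$s_*>0$. Inequality~\eqref{eqWidth} is trivial for $\alpha\le1$. For $\alpha>1$,
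the chain gives
$$
\frac{\sigma_*(\alpha)}{\sigma_0(\alpha)}
>\frac{(\alpha-1)(2\alpha+3)}{\alpha(2\alpha+1)}
=1-\frac{3}{\alpha(2\alpha+1)}>1-\frac{3}{2\alpha^2}.
$$
Note that both $\sigma_*$ and $\sigma_0$ are increasing homeomorphisms of
$(0,\infty)$.

Now fix a solution in $\Omega$ with maximal forward interval of existence $[0,T)$.
We show that $T=\infty$ in the last step.

\textit{Item 3.} The time derivative of the left-hand side of~\eqref{eqIntegral}
is $2R-2R=0$, and implicit differentiation of~\eqref{eqIntegral} gives the stated
equation for $d\beta/d\nu$. As $\nu$ increases along the arc~\eqref{eqIntegral} in
the quadrant $\nu,\beta>0$, the quantity $\sigma=\beta(1+1/\nu)$ strictly
decreases from $\infty$ to $0$. Hence the point $(\nu,\beta)$ of the arc is a
continuous function of $\sigma\in(0,\infty)$, and it tends to $(0,C^{1/2})$ as
$\sigma\to\infty$.

\textit{Item 1(e).} Put $u:=\sigma-\sigma_*(\alpha)$ and
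$v:=\sigma_0(\alpha)-\sigma$, so that $u+v>0$. The functions $L$ and $h$ strictly
decrease, and $\dot\sigma=(1+1/\nu)\dot\beta-\beta\dot\nu/\nu^2$.
Thus~\eqref{eqODE} and~\eqref{eqNullclines} give
\begin{equation}\label{eqSigns}
\sgn\dot\alpha=\sgn u,\qquad
\sgn\dot\sigma=\sgn\dot\beta=-\sgn\dot\nu=\sgn v.
\end{equation}
If $u=0$, then $v>0$ and $\dot u=\dot\sigma>0$. If $v=0$, then $u>0$ and
$\dot v=\sigma_0'(\alpha)\dot\alpha>0$. Therefore {\em each of $u,v$ is positive
after any time at which it is nonnegative}. In particular, $\bS_*=\{u>0,\ v>0\}$
is forward invariant.

\textit{Item 2.} We first note the following.
\begin{itemize}
\item[$(*)$] If $\alpha$ and $\sigma$ are monotone on an interval $[t_1,T)$, then
$(\alpha,\sigma)$ does not remain in a compact subset of $(0,\infty)^2$ on this
interval.
\end{itemize}
Indeed, otherwise $\alpha$ and $\sigma$ have finite positive limits as $t\to T$.
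By the proof of item~3, the solution converges to a point of $\Omega$. Then
$T=\infty$ and this point is an equilibrium. But~\eqref{eqSigns} and $u+v>0$
exclude equilibria.

If $u<0$ on all of $[0,T)$, then $\alpha$ decreases, $\sigma$ increases, and
$$
\sigma(0)\le\sigma(t)<\sigma_*(\alpha(t))\le\sigma_*(\alpha(0)).
$$
If $v<0$ on all of $[0,T)$, then $\alpha$ increases, $\sigma$ decreases, and
$$
\sigma_0(\alpha(0))\le\sigma_0(\alpha(t))<\sigma(t)\le\sigma(0).
$$
Either line confines $(\alpha,\sigma)$ to a compact subset of $(0,\infty)^2$,
contrary to~$(*)$. So each of $u,v$ is nonnegative at some time, and both are
positive on some interval $(t_0,T)$. There,~\eqref{eqSigns} gives the asserted
signs.

\textit{Item 4 and global existence.} On $(t_0,T)$, both $\alpha$ and $\sigma$
increase and $\sigma<\sigma_0(\alpha)$. Hence $(*)$ forces $\alpha\to\infty$ as
$t\to T$. Since $\dot\alpha<D(\alpha)\le D(\alpha(t_0))$ on this interval,
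$T=\infty$. Next, $\sigma>\sigma_*(\alpha)\to\infty$, and so
$(\nu,\beta)\to(0,C^{1/2})=(0,\beta_*)$. Finally,
$A(\alpha)=\alpha-s_0(\alpha)\to1$ by~\eqref{eqChain}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corVest}]
For large $t$, we have $\alpha>1$ and $s_*(\alpha)<\sigma/V<s_0(\alpha)$. Divide
\eqref{eqChain} by $\alpha-1$.
\end{proof}

\section{Conclusion}\label{secConclusion}

The theorem of Gurevich and Stuke reduces to the first
integral~\eqref{eqIntegral}, the sign rules~\eqref{eqSigns}, and the
chain~\eqref{eqChain}. For $\alpha>1$, the first three terms of the chain are
three means of one gamma variable, and the last term comes from the
Cauchy--Schwarz inequality. Since the chain is explicit and valid for all
$\alpha$, small and large $\alpha$ need no asymptotic analysis.

Multivariate Student's distributions are also Gaussian scale mixtures. It would be
interesting to know whether the same averaging helps with the normal-Wishart
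version of the GCP update suggested in~\cite[Sec.~7]{GS}.

\appendix

\section{The ratio $h'/L'$: proof of Lemma~\ref{lA}}\label{appA}

Fix $s>0$ and let $f(z):=z/(2s+z^2)$. Then $h=\bbE[\bz f(\bz)]$ and
$h'=-2\,\bbE[f(\bz)^2]$, where we omit the argument $s$.

{\bf 1.} The functions $f$ and $f'(z)=(2s+z^2)^{-1}-2f(z)^2$ are bounded, so
integration by parts gives $\bbE[\bz f(\bz)]=\bbE[f'(\bz)]$. This says that
$h=(1-h)/(2s)+h'$. Since $L'=-h/s$, it can be written as
\begin{equation}\label{eqRatio}
\frac{h'}{L'}=-\frac{sh'}{h}=\frac{1}{2h}-\frac12-s.
\end{equation}
At $s=s_0(\alpha)$, the right-hand side equals $\alpha-s_0(\alpha)=A(\alpha)$.

{\bf 2.} As $f(z)$ is not proportional to $z$, the Cauchy--Schwarz inequality is
strict:
\begin{equation}\label{eqCS}
h^2<\bbE[\bz^2]\,\bbE[f(\bz)^2]=-\frac{h'}{2}.
\end{equation}
Hence the derivative of the right-hand side of~\eqref{eqRatio}, which is
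$-h'/(2h^2)-1$, is positive. Inequality~\eqref{eqCS} also gives $-sh'/h>2sh$. At
$s=s_0(\alpha)$, this reads $A>2(\alpha-A)/(2\alpha+1)$, that is,
$A>2\alpha/(2\alpha+3)$. \qed

\section{Comparison of the means: proof of Lemma~\ref{lMeans}}\label{appB}

Fix $\alpha>0$ and write $s_0,s_*,A$ for the values of these functions at
$\alpha$. Let $\bg$ be independent of $\bz$ and have the gamma density
$g^{\alpha-1}e^{-g}/\Gamma(\alpha)$, $g>0$.

{\bf 1.} The variable $\bz^2/2$ is gamma distributed with shape $1/2$ and scale
$1$. Thus $\bg+\bz^2/2$ is gamma distributed with shape $\alpha+1/2$ and scale
$1$, and $\bz^2/(2\bg+\bz^2)$ has the beta distribution with parameters
$(1/2,\alpha)$, whose mean is $1/(2\alpha+1)$. The logarithm of a gamma variable
with shape $x$ and scale $1$ is integrable and has mean $\Psi(x)$. By Tonelli's
theorem and~\eqref{eqNullclines},
\begin{equation}\label{eqMeans}
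\begin{aligned}
\bbE[h(\bg)]&=\bbE\left[\frac{\bz^2}{2\bg+\bz^2}\right]=\frac{1}{2\alpha+1}=h(s_0),\\
\bbE[L(\bg)]&=\bbE\left[\ln\left(\bg+\frac{\bz^2}{2}\right)\right]-\bbE[\ln\bg]
=D(\alpha)=L(s_*).
\end{aligned}
\end{equation}

{\bf 2.} Lemma~\ref{lA} says that $L$ is a strictly convex function of $h$. We use
Jensen's inequality in its tangent-line form. The function $\varphi:=AL-h$ has
derivative $\varphi'=(A-h'/L')\,L'$. By Lemma~\ref{lA} and $L'<0$, this is negative
on $(0,s_0)$ and positive on $(s_0,\infty)$. So $\varphi(s_0)<\varphi(\bg)$ almost
surely. Taking expectations and using~\eqref{eqMeans}, we obtain
$$
AL(s_0)-h(s_0)<AL(s_*)-h(s_0).
$$
Since $A>0$ and $L$ decreases, $s_*<s_0$.

{\bf 3.} The inequality $s_*>\alpha-1$ is trivial for $\alpha\le1$. For
$\alpha>1$, we have $\bbE[1/\bg]=1/(\alpha-1)$. The function
$x\mapsto L(1/x)=\bbE[\ln(1+x\bz^2/2)]$ is strictly concave, so Jensen's
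inequality gives
$$
L(s_*)=\bbE[L(\bg)]<L\left(\frac{1}{\bbE[1/\bg]}\right)=L(\alpha-1).
$$
Hence $s_*>\alpha-1$. \qed

\end{document}
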